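# The Limits of Strategic A/B Testing via an Exact Prophet Identity for the Two-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted two-armed bandit test of Zhang et al. (2025) reads a sample in random order and gives each term a sign before seeing it. We determine how much can be gained by changing the sign policy, when the policy may use the sample mean, as the statistic itself does.

For every finite sample and every objective function, the best policy performs exactly as well as a prophet who sees the whole order but may only choose when to switch from the first arm to the second. A greedy policy attains this bound. When the $z$-statistic is asymptotically normal, the rescaled weight converges and no observation dominates, the identity yields a strategic central limit theorem for all bounded continuous objectives.

Assuming also local asymptotic normality, we obtain the exact limiting power envelope of the Cauchy-combined test over all policies, for any fixed number of permutations and any level $\alpha\le1/6$. One explicit policy attains the envelope, and the published policy is strictly dominated at its own limiting size. The envelope reaches the power of the one-sided $z$-test if and only if the rescaled weight is at least $z_{1-\alpha/2}/z_{1-\alpha}-1$. At the 5% level this threshold is $0.192$, whereas the recommended value is $0.03$.

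## 1 Introduction

**Background and Motivation.** Online experiments often look for effects comparable in size to their standard errors. For this regime, Zhang, Zhao, Wan, Wang and Yan [1] proposed the permuted weighted two-armed bandit test (PWTAB). An agent passes through the shuffled data and decides, before each term is revealed, whether to add or subtract it. A large absolute total counts as evidence of a positive effect. The agent follows the sign of the running total, a rule motivated by the strategic central limit theorem (SCLT) of [2, 3] as a way to maximize the tail probability.

**Goal.** For an average treatment effect $\mu$, consider

$$\mathcal H_0:\mu\le0\qquad\text{against}\qquad\mathcal H_1:\mu>0 .$$

We keep the statistic, the random ordering and the rejection rule of [1], and optimize over the policy. We ask which distributions the statistic can have, and how much power is available at a given level.

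**Challenge.** The existing theory does not settle either question.

- **The sample mean is known in advance.** Every increment of the statistic contains the full-sample mean. An agent who knows this mean also knows the sum of the unseen terms. The optimality theorem of [2] concerns agents who know only past rewards.
- **Fixed effects do not separate policies.** Theorem 4.2(ii) of [1] compares limiting powers at a fixed $\mu>0$, where every consistent test has limit one. For minor effects, one needs a comparison at finite $n$ or at $\mu\asymp n^{-1/2}$.

**Contributions.**

- **Methodologically**, we give a greedy policy that is exactly optimal for every objective and every finite sample read in uniformly random order. We also characterize all attainable laws of the statistic (Theorem 4.1).
- **Theoretically**, we prove an SCLT that needs neither symmetry nor monotonicity of the objective, and a conditional error bound of optimal order for tail probabilities (Theorem 4.2). We then find the limiting power envelope of PWTAB for $\alpha\le1/6$ and a fixed number of permutations. Below an explicit weight, every policy loses power to the $z$-test (Theorem 4.3). The limits require an asymptotically normal $z$-statistic, a convergent rescaled weight and no dominant observation. The envelope also requires local asymptotic normality.

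## 2 Preliminaries and Related Work

### 2.1 Strategic limit theorems and guessing games

The closest earlier results fall into three groups.

1. **Strategic limit theorems.** Chen, Feng and Zhang [2, Theorems 3.2 and 3.3] find asymptotically optimal policies based on past rewards, for objectives symmetric about a point and monotone on either side. Testing applications appear in [1, 3, 4].
2. **Card guessing.** With increments $\pm1$, our problem is two-colour card guessing with complete feedback. Guessing the majority colour maximizes the expected score [5, 6], and the distribution of that score is known [7, 8].
3. **Fluctuation theory.** Rearranging a sequence by sending terms to its two ends is a classical device associated with Sparre Andersen's equivalence principle; see [9, Section XII.8] and [10]. There the end is selected by the sign of a partial sum. Up to time reversal, this gives the law of our greedy policy for an increasing objective.

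**Note:** We apply this rearrangement to an arbitrary policy. The resulting upper bound resembles the reward-stack representation of a bandit [11, Section 4.6]. To our knowledge, its exact attainability for every objective is new, as are the consequences for testing.

### 2.2 Two-armed bandit framework

Let $R_1,\dots,R_n$ be rewards computed from the data $\mathcal D$, such as oracle treatment differences or doubly robust pseudo-outcomes. Write $\bar R$ for their mean, $\hat\sigma^2>0$ for their sample variance with divisor $n-1$, and $Z_n=\sqrt n\,\bar R/\hat\sigma$. For a weight $\lambda\in[0,1)$, the increments of the statistic in [1, Section 3] are

$$x_i=\frac{\lambda}{1-\lambda}\frac{\bar R}{n}+\frac{R_i}{\sqrt n\,\hat\sigma}.\tag{1}$$

Put $\delta=\max_i|x_i|$ and define the rescaled weight $\tau_n=\lambda\hat\sigma/((1-\lambda)\sqrt n)$. Then

$$w:=\sum_i x_i=(1+\tau_n)Z_n,\qquad \sum_i x_i^2=1+\frac{w^2-1}{n}.\tag{2}$$

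A fixed $\lambda$ gives $\tau_n\to0$ when $\hat\sigma$ stays bounded. Algorithm 1 of [1] instead holds $\tau_n$ constant, with recommended value $0.03$.

Let $(I_1,\dots,I_n)$ be a uniform permutation independent of $\mathcal D$, and set $X_i=x_{I_i}$. A **policy** $\theta$ chooses each sign $\varepsilon_i\in\{-1,1\}$ as a function of $\mathcal D$, an independent random seed, and $I_1,\dots,I_{i-1}$. Define

$$T_i=\sum_{j\le i}\varepsilon_jX_j,\qquad S_i=\sum_{j\le i}X_j,\qquad \rho_i=w-S_i .$$

The **sign rule** of [1] starts with a fair coin and afterwards takes $\varepsilon_i=1$ exactly when $T_{i-1}\ge0$.

Let $\phi$, $\Phi$ and $z_p$ be the standard normal density, distribution function and quantiles. PWTAB uses $B$ independent orders and the Cauchy combination [12]. It rejects when

$$\frac1B\sum_{m=1}^B\chi\big(|T_n^{(m)}|\big)>\chi(z_{1-\alpha/2}),\qquad \chi(y)=\cot\big(2\pi\Phi(-y)\big).\tag{3}$$

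The function $\chi$ is continuous and strictly increasing, with $\chi(0)=-\infty$. For $B=1$, the rule is $|T_n|>z_{1-\alpha/2}$. We allow the policy in each run to depend on all earlier runs.

## 3 Method

### 3.1 The prophet and the greedy policy

Adding the first $k$ terms and subtracting the others gives

$$U_k=2S_k-w,\qquad 0\le k\le n .$$

For an objective $\varphi$, a prophet who sees the order and then chooses $k$ earns $\max_k\varphi(U_k)$.

Before round $i$, the agent can guarantee either of the final values $T_{i-1}\pm\rho_{i-1}$ by using one sign until the end. The **$\varphi$-greedy policy** keeps the better value available:

$$\varepsilon_i=\begin{cases}1,&\varphi(T_{i-1}+\rho_{i-1})\ge\varphi(T_{i-1}-\rho_{i-1}),\\-1,&\text{otherwise.}\end{cases}\tag{4}$$

It uses only $w$ and the increments already seen.

For example, take $\varphi(y)=|y|$ and the three orders $(2,-1,-1)$, $(-1,2,-1)$, $(-1,-1,2)$. The prophet earns $4,2,4$ and the greedy policy earns $4,4,2$. The two payoffs have the same distribution.

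For $\varphi(y)=\pm|y|$, rule (4) is $\varepsilon_i=\pm\operatorname{sgn}(T_{i-1}\rho_{i-1})$, apart from ties. Feedback by such a product of signs also appears in the partially observed control problem of Beneš, Karatzas and Rishel [13].

### 3.2 Gated greedy PWTAB

Always maximizing $|T_n|$ does not preserve the level. We therefore maximize it when $Z_n$ exceeds a gate and minimize it otherwise.

> **Algorithm 1: Gated greedy PWTAB**
>
> **Input:** rewards, weight $\lambda$, number of runs $B$, level $\alpha$, gate $\kappa$.
>
> 1. Compute $Z_n$, the increments (1), and their sum $w$.
> 2. Set $\varphi(y)=|y|$ if $Z_n>\kappa$, and $\varphi(y)=-|y|$ otherwise.
> 3. Run policy (4) on $B$ independent uniform orders.
> 4. Reject if (3) holds.

## 4 Theoretical Properties

The first result needs no assumption on the increments.

**Theorem 4.1 (Prophet identity).** Fix any real numbers $x_1,\dots,x_n$, read in uniformly random order.

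(i) For every $\varphi:\mathbb R\to\mathbb R$ and every policy, $\varphi(T_n)$ is stochastically at most $\max_k\varphi(U_k)$. Under the $\varphi$-greedy policy, the two have the same law. In particular,

$$\max_\theta\mathbb E\,\varphi(T_n)=\mathbb E\max_{0\le k\le n}\varphi(2S_k-S_n).\tag{5}$$

(ii) A probability measure $\nu$ is the law of $T_n$ under some policy if and only if, for every Borel set $A$,

$$\nu(A)\le\mathbb P(U_k\in A\text{ for some }k).\tag{6}$$

Condition (6) is Artstein's condition for the law of a selection from a random set [14]. Thus every distribution available to the prophet can also be produced online.

For the limit theorems, let $\mathbb P_{n,h}$ be the law of the data at standardized effect $h\in\mathbb R$, corresponding to $\mu\approx h\sigma/\sqrt n$.

**Assumption 1.** (Regularity). *Under each $\mathbb P_{n,h}$, we have $Z_n\Rightarrow N(h,1)$. Moreover, in probability, $\max_i|R_i-\bar R|/(\sqrt n\hat\sigma)\to0$ and $\tau_n\to\tau$, for a constant $\tau\in[0,\infty)$ that does not depend on $h$.*

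**Assumption 2.** (Local asymptotic normality). *For each $h>0$, $\mathbb P_{n,h}\ll\mathbb P_{n,0}$, and the log likelihood ratio is $hZ_n-h^2/2+o_P(1)$ under $\mathbb P_{n,0}$.*

With $\tau_n$ convergent, both hold for i.i.d. rewards from local exponential tilts of a nondegenerate centred law whose moment generating function is finite near zero. The assumptions do not require independent rewards, so they allow cross-fitting.

Let $\beta$ be a standard Brownian bridge, and define

$$U^w(t)=2\beta(t)+(2t-1)w,\qquad \Lambda^w=\max_{0\le t\le1}|U^w(t)| .$$

The method of images gives, for $c>0$,

$$G(c,w):=\mathbb P(\Lambda^w\le c)=\frac{\mathbf 1\{|w|\le c\}}{\phi(w)}\sum_{j\in\mathbb Z}\big[\phi(w+2jc)-\phi(c+2jc)\big].\tag{7}$$

**Theorem 4.2 (SCLT with known sample mean).**

(i) Under Assumption 1, for every bounded continuous $\varphi$,

$$\max_\theta\mathbb E_{n,h}\,\varphi(T_n)\longrightarrow\mathbb E\max_{0\le t\le1}\varphi\big(U^{(1+\tau)Z}(t)\big),$$

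where $Z\sim N(h,1)$ is independent of $\beta$.

(ii) Fix $0<c_1<c_2$. There is $C=C(c_1,c_2)$ such that, for every sample with $\hat\sigma>0$, every weight and every $c\in[c_1,c_2]$,

$$\Big|\max_\theta\mathbb P(|T_n|>c\mid\mathcal D)-\big(1-G(c,w)\big)\Big|\le C\delta .\tag{8}$$

This uniform bound cannot be replaced by $o(\delta)$.

(iii) Under Assumption 1 with $\tau=0$, for $c>0$ and $\omega_j=j\pi/c$,

$$\max_\theta\mathbb P_{n,h}(|T_n|>c)\longrightarrow1-2\,\frac{\sinh(hc)}{hc}\sum_{j\ge1}(-1)^{j-1}\frac{\omega_j^2}{\omega_j^2+h^2}\,e^{-(\omega_j^2+h^2)/2},\tag{9}$$

with $\sinh(0)/0=1$. This is the probability that three-dimensional Brownian motion, started at the origin with drift of length $|h|$, leaves the ball of radius $c$ by time one.

At $h=0$ and $c=z_{0.975}$, the limit (9) is $0.458$, while the sign rule gives $0.05$. The level must therefore be imposed as a separate constraint.

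For independent copies $\Lambda_1,\dots,\Lambda_B$ of $\Lambda^{(1+\tau)z}$, put

$$q(z)=\mathbb P\Big(\frac1B\sum_{m=1}^B\chi(\Lambda_m)>\chi(z_{1-\alpha/2})\Big),\qquad \Pi_\kappa(h)=\int_\kappa^\infty q(z)\phi(z-h)\,dz .$$

For $B=1$, we have $q(z)=1-G(z_{1-\alpha/2},(1+\tau)z)$.

**Theorem 4.3 (Power envelope).** Fix $B\ge1$ and $0<\alpha\le1/6$, and let Assumption 1 hold. Algorithm 1 has limiting rejection probability $\Pi_\kappa(h)$. There is a unique $\kappa_\alpha$ with $\Pi_{\kappa_\alpha}(0)=\alpha$, and the following hold.

(i) (**Type I error control**) $\Pi_{\kappa_\alpha}(h)\le\alpha$ for every $h\le0$.

(ii) (**Optimality**) Suppose Assumption 2 also holds. Every sequence of policies with $\limsup_n\mathbb P_{n,0}(\text{reject})\le\alpha$ satisfies

$$\limsup_n\mathbb P_{n,h}(\text{reject})\le\Pi_{\kappa_\alpha}(h)\qquad\text{for all }h>0 .$$

(iii) (**Critical weight**) For each $h>0$, we have $\Pi_{\kappa_\alpha}(h)\le\Phi(h-z_{1-\alpha})$, with equality if and only if

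$$\tau\ge\frac{z_{1-\alpha/2}}{z_{1-\alpha}}-1 .$$

(iv) (**Strict domination of the sign rule**) For some gate $\kappa$, the limiting rejection probability of Algorithm 1 equals that of the sign rule at $h=0$, is strictly larger at every $h>0$, and is strictly smaller at every $h<0$. If $B=1$ and $\tau=0$, this gate is $\kappa_\alpha$.

**Remark 4.4.** Take $\alpha=0.05$ and the settings $\tau=0.03$, $B=25$ of [1]. Under Assumptions 1 and 2, no policy that keeps the level can match the limiting power of the one-sided $z$-test at any $h>0$.

**Remark 4.5.** These results do not contradict [2, Theorem 3.3], which concerns a smaller policy class, or the consistency statement in [1]. They show that the optimality of the sign rule fails once the policy can use the mean already present in (1).

## 5 Numerical Evaluation

Table 1 evaluates the limiting formulas; no simulation is involved. The sign-rule row is $\Phi(h-c)+e^{2hc}\Phi(-h-c)$ with $c=z_{0.975}$, as in [1]. The optimal gate is $\kappa_\alpha\approx1.625$.

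**Table 1.** Limiting rejection probabilities for $\alpha=0.05$, $B=1$ and $\tau=0$.

| Procedure | $h=0$ | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|---|
| Sign rule | 0.0500 | 0.2461 | 0.6112 | 0.8960 |
| Best policy at level $\alpha$ | 0.0500 | 0.2590 | 0.6375 | 0.9115 |
| One-sided $z$-test | 0.0500 | 0.2595 | 0.6388 | 0.9123 |
| Best policy without a level constraint | 0.4582 | 0.5825 | 0.8191 | 0.9606 |

At these alternatives, the gated policy closes about 95% of the gap between the sign rule and the $z$-test. By Theorem 4.3, no policy closes more.

## 6 Conclusion and Future Works

Knowing the total of a shuffled sample is worth exactly one switch of arms chosen in hindsight. This identity solves the policy problem at every sample size and, under our assumptions, determines the limiting power available to PWTAB. The gated policy marks the limit of the framework and gives no power advantage over the one-sided $z$-test. The rearrangement relies on a sequence having two ends, and we do not know the corresponding value for three or more arms.

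## Appendix A: Asymptotic Distribution and Proofs

Take a row of $n$ empty slots. In round $i$, place $I_i$ in the leftmost empty slot if $\varepsilon_i=1$, and in the rightmost empty slot otherwise. Call the resulting order $\tilde I$, and let $\tilde U_k$ be the value of $U_k$ computed in that order.

**Lemma A.1.** For every policy, $\tilde I$ is uniform given the data and the seed. Moreover,

$$\{T_i\pm\rho_i:0\le i\le n\}=\{\tilde U_k:0\le k\le n\}.\tag{10}$$

*Proof.* Fix the data and the seed. The indices $I_1,\dots,I_{i-1}$ determine $\varepsilon_1,\dots,\varepsilon_i$, and hence the slot occupied by $I_i$. Thus $I$ can be recovered recursively from $\tilde I$. The map $I\mapsto\tilde I$ is therefore a bijection and preserves the uniform law.

After round $i$, let $l_i$ be the number of plus signs used and $n-r_i$ the number of minus signs. The unplaced terms sum to $\rho_i$, so

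$$T_i-\rho_i=\tilde U_{l_i},\qquad T_i+\rho_i=\tilde U_{r_i}.$$

The indices $l_i$ and $r_i$ start at $0$ and $n$. In each round one of them moves one step towards the other, and they meet at time $n$. Together they visit every index, which proves (10). ∎

In the next two lemmas, $c\in[c_1,c_2]$, $|w|\le c$, and $\delta$ is sufficiently small in terms of $c_1,c_2$. The constants $C,\gamma>0$ depend only on $c_1,c_2$. Put $Q_i=\sum_{j>i}X_j^2$. Since $n\ge2$, equation (2) and the bound $Q_0\le n\delta^2$ give

$$\tfrac12\le Q_0\le2,\qquad 1/n\le2\delta^2,\qquad |Q_0-1|\le C\delta^2 .\tag{11}$$

Call an index $i$ *bad* if $|\rho_i|>c/8$.

**Lemma A.2.** Let $\Xi$ be the maximum of $1$ and the numbers $(Q_i\vee\delta)^{-3}$ over bad $i$. Then $\mathbb E\,\Xi\le C$.

*Proof.* Fix $u\in[\delta,u_0]$, where $u_0\le1/16$ is a small constant. Set $m=\lceil n\sqrt u\rceil$ and $p=m/n$. By (11), $\sqrt u\le p\le2\sqrt u\le1/2$. We choose $u_0$ so that $p|w|\le c/16$.

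Suppose $|y_i|\le\delta$ and $\sum y_i^2\le2$, and let $Y$ be the sum of $m$ of these numbers drawn without replacement. Sampling with replacement can only increase the expectation of a convex function of $Y$ [15, Theorem 4]. Rosenthal's inequality bounds the sixteenth moment of a sum of independent centred variables $\xi_i$ by a constant times $(\sum\mathbb E\xi_i^2)^8+\sum\mathbb E\xi_i^{16}$. Hence

$$\mathbb E|Y-\mathbb EY|^{16}\le C(p^8+p\delta^{14})\le Cu^4 .\tag{12}$$

Let $V_k=\sum_{i\le k}X_i^2$. Reversing the order shows that $(\rho_{n-k},Q_{n-k})_k$ has the law of $(S_k,V_k)_k$. Therefore

$$\mathbb P(Q_i\le u\text{ for some bad }i)\le\mathbb P(V_m\le u)+\mathbb P\Big(\max_{k\le m}|S_k-kw/n|>c/16\Big).$$

For the first term, take $y_i=x_i^2/\delta$. The event forces

$$|Y-\mathbb EY|\ge\frac{\sqrt u/2-u}{\delta}\ge\frac1{4\sqrt u}\ge1,$$

so its probability is at most $Cu^4$.

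For the second term, $(S_k-kw/n)/(1-k/n)$ is a martingale, and its denominator lies in $[1/2,1]$ for $k\le m$. Doob's inequality and (12), with $y_i=x_i$, again give $Cu^4$.

Since $\Xi\le\delta^{-3}$, it follows that $\mathbb P(\Xi>t)\le Ct^{-4/3}$ for all $t\ge1$. Integrating proves the lemma. ∎

Let $J=[-c/2,c/2]$ and $d_j=(j+\frac12)c$. For $s>0$ and real $a,b$, define

$$K(s,a,b)=\sum_{j\in\mathbb Z}e^{-2jc(jc+b-a)/s}-\sum_{j\in\mathbb Z}e^{-2(a-d_j)(b-d_j)/s}.$$

For $a,b\in J$, this is the image formula for the probability that a Brownian bridge of duration $s$ from $a$ to $b$ stays in $J$. In particular, $K(1,-w/2,w/2)=G(c,w)$.

**Lemma A.3.**

(1) $K$ is symmetric in $a,b$, vanishes at $a=\pm c/2$, and satisfies

$$K_s=\tfrac12K_{aa}+\frac{b-a}{s}K_a .\tag{13}$$

(2) If $b\in J$, $|a|\le c/2+\delta$ and $\delta/2\le s\le2$, then $|K|\le C$. The partial derivatives in $(s,a)$ of orders one to three are bounded by $Cs^{-3}$.

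(3) If also $|a|,|b|\le c/4$, those derivatives are bounded by $C$, and $|K-1|\le Cs$.

*Proof.* (1) Symmetry follows by replacing $j$ with $-j$ in the first sum. At $a=\pm c/2$ the two sums agree after reindexing. Each term has the form $\pm p_s(a-b')/p_s(a-b)$, where $p_s$ is the Gaussian heat kernel and $b'$ does not depend on $s$ or $a$. The heat equation then gives (13).

(2) Each term is $\pm e^{-L/s}$, with $L$ affine in $a$ and $|L_a|\le C(1+|j|)$. We have $L\ge0$ when $a,b\in J$. On the stated domain, this gives $L\ge-C\delta\ge-2Cs$ for $|j|\le2$, while directly $L\ge\gamma j^2$ for $|j|\ge3$. Also,

$$\partial_a^k\partial_s^l e^{-L/s}=L_a^k\,s^{-k-l}P_{k,l}(L/s)\,e^{-L/s}$$

for polynomials $P_{k,l}$. Summing over $j$ proves the bounds.

(3) Here every term other than the constant term $1$ has $L\ge\gamma(1+j^2)$. The same derivative formula proves the claim. ∎

**Lemma A.4.** For $0<\alpha\le1/6$, the function $q$ is continuous and satisfies $q\ge2\alpha$. Moreover, $q(z)=1$ if and only if $(1+\tau)|z|\ge z_{1-\alpha/2}$.

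*Proof.* Write $w=(1+\tau)z$ and $c=z_{1-\alpha/2}$. By (7), the law of the positive variable $\Lambda^w$ is atomless and weakly continuous in $w$. Hence $q$ is continuous.

If $|w|\ge c$, then $\Lambda^w>c$ almost surely, so $q(z)=1$. If $|w|<c$, the bridge stays in $[-c,c]$ with positive probability, so $q(z)\le1-G(c,w)^B<1$.

For the lower bound, let $y>0$ and $p=2\Phi(-y)$. By Anderson's inequality, translating a centred Gaussian process cannot increase the probability of a symmetric convex set. Thus $\mathbb P(\Lambda^w>y)\ge\mathbb P(\Lambda^0>y)$. The latter is at least $p$, because $2\beta(1/2)$ is standard normal.

If $p\le1/6$, then $y\ge1.38$. Using (7) and $p\le2\phi(y)/y$,

$$\mathbb P(\Lambda^0>y)=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2y^2/2}\ge\sqrt{2\pi}\,y\,(1-e^{-3y^2/2})\,p\ge3p .$$

By monotonicity, for all $p\in(0,1)$,

$$\mathbb P\big(\chi(\Lambda^w)>\cot\pi p\big)\ge\max\{p,\min(3p,1/2)\}.$$

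Let $\mathcal C$ be standard Cauchy. For $p<1/2$,

$$\mathbb P(3\mathcal C>\cot\pi p)=\pi^{-1}\arctan(3\tan\pi p)\le\min(3p,1/2).$$

For $p\ge1/2$, this probability is at most $p$. Hence $\chi(\Lambda^w)$ stochastically dominates $3\mathcal C$. An average of independent standard Cauchy variables is standard Cauchy, so

$$q(z)\ge\pi^{-1}\arctan(3\tan\pi\alpha)\ge2\alpha .$$

The last step uses $\tan2\pi\alpha\le3\tan\pi\alpha$, which holds for $\alpha\le1/6$. ∎

We now prove the theorems.

**Proof of Theorem 4.1.** (i) Since $\rho_n=0$, equation (10) gives $\varphi(T_n)\le\max_k\varphi(\tilde U_k)$ for every policy. By Lemma A.1, the right side has the law of $\max_k\varphi(U_k)$.

Every policy satisfies

$$T_i+\varepsilon_i\rho_i=T_{i-1}+\varepsilon_i\rho_{i-1}.$$

Under (4), the quantity $\max\{\varphi(T_i+\rho_i),\varphi(T_i-\rho_i)\}$ is therefore nondecreasing in $i$. Its final value is $\varphi(T_n)$. By (10), $\varphi(T_n)=\max_k\varphi(\tilde U_k)$.

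(ii) Necessity is (5) with $\varphi=\mathbf 1_A$. Conversely, (6) forces $\nu$ to be supported on the finite set $F$ of signed sums. The attainable laws form the convex hull of the laws of finitely many deterministic policies.

If $\nu$ lay outside this hull, separation and (5) would give a function $\varphi$ on $F$ with $\int\varphi\,d\nu>\mathbb E\max_k\varphi(U_k)$. Adding a constant, we may take $\varphi\ge0$. But (6) gives

$$\int\varphi\,d\nu=\int_0^\infty\nu(\varphi>t)\,dt\le\int_0^\infty\mathbb P\Big(\max_k\varphi(U_k)>t\Big)dt=\mathbb E\max_k\varphi(U_k),$$

a contradiction. ∎

**Proof of Theorem 4.2.** (i) We use the invariance principle for exchangeable arrays [16, Theorem 24.1]. If the row sums tend to zero, the sums of squares tend to one and the largest absolute entries tend to zero, then the partial-sum processes converge weakly to $\beta$.

Apply it to $X_i-w/n$. Along any deterministic sequence of samples with $w\to w_0$ and $\delta\to0$, we obtain

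$$(U_{\lfloor nt\rfloor})_{t\le1}\Rightarrow U^{w_0}.\tag{14}$$

By (5), the conditional optimal value tends to $H(w_0)$, where $H(w)=\mathbb E\max_t\varphi(U^w(t))$ is bounded and continuous.

Under Assumption 1, $w$ is tight and $\delta\to0$ in probability. Since the convergence holds along every deterministic sequence as above, the conditional optimal value is $H(w)+o_P(1)$. Taking expectations and using (2) proves (i).

(ii) By Theorem 4.1, we must compare $\mathbb P(\max_k|U_k|\le c\mid\mathcal D)$ with $G(c,w)$. Both vanish if $|w|>c$. We may therefore assume $|w|\le c$ and, after enlarging $C$, that $\delta$ is small. We condition on $\mathcal D$ throughout.

Lemma A.1 lets us compute this probability under any policy. Choose the greedy policy for $-|y|$, and put

$$a_i=(T_i-\rho_i)/2,\qquad b_i=(T_i+\rho_i)/2 .$$

The required probability is that of the event $E$ that all $a_i,b_i$ lie in $J$.

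A plus sign moves $a_i$ by $X_{i+1}$, and a minus sign moves $b_i$ by $-X_{i+1}$. The policy leaves the point nearer zero unchanged. Initially $a_0b_0\le0$. When the product first becomes positive, the point just moved is within $\delta$ of zero. From then on, at least one point remains within $\delta$ of zero. Since $b_i-a_i=\rho_i$, we always have

$$\max(|a_i|,|b_i|)\le|\rho_i|+\delta .\tag{15}$$

Let $N$ be the first index at which a point lies outside $J$ or $Q_i<\delta$. Then $1\le N\le n$ and $Q_N\ge\delta-\delta^2\ge\delta/2$. For $i\le N$, write $K_i=K(Q_i,a_i,b_i)$.

Suppose $i<N$ and $\varepsilon_{i+1}=1$. Then $K_{i+1}=f(X_{i+1})$, where $f(y)=K(Q_i-y^2,a_i+y,b_i)$. Given the past, $X_{i+1}$ has mean $\rho_i/(n-i)$ and second moment $Q_i/(n-i)$. The linear and quadratic Taylor terms of $f$ therefore have total conditional mean

$$\frac{Q_i}{n-i}\Big(\frac{b_i-a_i}{Q_i}K_a+\tfrac12K_{aa}-K_s\Big)=0$$

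by (13).

If $i$ is bad, Lemma A.3(2) bounds $|f'''|$ on $[-\delta,\delta]$ by $CQ_i^{-3}\le C\Xi$. Otherwise (15) and Lemma A.3(3) bound it by $C$. The case $\varepsilon_{i+1}=-1$ is identical by the symmetry of $K$. Since $\sum_i|X_i|^3\le2\delta$, summing the Taylor remainders gives

$$|\mathbb EK_N-K_0|\le C\delta\,\mathbb E\,\Xi .\tag{16}$$

Next we show that $|K_N-\mathbf 1_E|\le C\delta\,\Xi$. There are three cases.

- A point leaves $J$ at time $N$. Then $E$ fails, and $N$ is bad by (15). The overshoot is at most $\delta$, so Lemma A.3(1) and (2) give $|K_N|\le C\delta Q_N^{-3}\le C\delta\,\Xi$.
- No point leaves at time $N$, but some $i\ge N$ is bad. Then $Q_i<\delta$ and $\Xi=\delta^{-3}$. The claim follows from $|K_N|\le C$.
- No point leaves at time $N$, and no $i\ge N$ is bad. By (15), $E$ occurs. Lemma A.3(3) gives $|K_N-1|\le CQ_N\le C\delta$.

Together with (16) and Lemma A.2, this yields $|\mathbb P(E)-K_0|\le C\delta$. Finally, (11) and Lemma A.3(2) give $|K_0-G(c,w)|\le C\delta^2$. This proves (8).

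For sharpness, let half the rewards equal $1$ and half equal $-1$. Then $w=0$, $x_i=\pm\delta$, and $\max_k|U_k|\in2\delta\mathbb Z$. Its distribution function is constant on each of $O(1/\delta)$ intervals partitioning $[c_1,c_2]$. The Kolmogorov-type distribution function $G(\cdot,0)$ is continuous and strictly increasing. It must vary by at least $\gamma\delta$ on one of these intervals, so the uniform error is at least $\gamma\delta/2$.

(iii) By (ii), the limit is $1-\int G(c,z)\phi(z-h)\,dz$. Poisson summation gives, for $|z|\le c$,

$$\phi(z)G(c,z)=\frac1c\sum_{j\ge1}e^{-\omega_j^2/2}\big(\cos\omega_jz-(-1)^j\big).$$

Multiplying by $e^{hz-h^2/2}$ and integrating over $[-c,c]$ gives (9).

For driftless three-dimensional Brownian motion, the exit time $\zeta$ from the ball satisfies $\mathbb P(\zeta>t)=2\sum_{j\ge1}(-1)^{j-1}e^{-\omega_j^2t/2}$ [17]. By rotation invariance, the exit position is uniform and independent of $\zeta$. Girsanov's theorem shows that adding the drift multiplies the density of $\zeta$ at $t$ by $e^{-h^2t/2}\sinh(hc)/(hc)$. Integrating over $t>1$ gives the term subtracted in (9). ∎

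**Proof of Theorem 4.3.** Write $c=z_{1-\alpha/2}$. Let $q_n$ be the conditional rejection probability, given $\mathcal D$, when every run is greedy for $|y|$.

For any policies, Lemma A.1 applies to each run conditionally on the earlier runs. The $B$ rearranged orders are therefore independent and uniform. Since (3) is increasing in each $|T_n^{(m)}|$, the conditional rejection probability $\psi_n$ of any policies satisfies $\psi_n\le q_n$.

The law of $\Lambda^w$ is atomless, so the boundary of the rejection set has limiting probability zero. The argument following (14) then gives

$$0\le\psi_n\le q_n=q(Z_n)+o_P(1).\tag{17}$$

The path $\tilde U$ goes from $-w$ to $w$ in steps of size at most $2\delta$. The greedy policy for $-|y|$ thus has $|T_n|=\min_k|\tilde U_k|\le\delta$, and cannot reject once $\delta\le c$. Hence Algorithm 1 has conditional rejection probability $q(Z_n)\mathbf 1\{Z_n>\kappa\}+o_P(1)$, whose expectation tends to $\Pi_\kappa(h)$.

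(i) By Lemma A.4, $\Pi_\kappa(0)$ is continuous and strictly decreasing in $\kappa$, tends to zero, and satisfies $\Pi_0(0)\ge\alpha$. So $\kappa_\alpha$ exists, is unique and is nonnegative. For $z\ge0\ge h$, we have $\phi(z-h)\le\phi(z)$, which proves (i).

(ii) Put $\ell(z)=e^{hz-h^2/2}$ and $\kappa=\kappa_\alpha$, and let $L_n$ be the likelihood ratio. Under $\mathbb P_{n,0}$, $(Z_n,L_n)\Rightarrow(Z,\ell(Z))$ with $Z\sim N(0,1)$. Since $\mathbb E_{n,0}L_n=1=\mathbb E\ell(Z)$, the sequence $L_n$ is uniformly integrable. By (17),

$$\mathbb E_{n,h}\psi_n-\ell(\kappa)\mathbb E_{n,0}\psi_n\le\mathbb E_{n,0}\big[q_n(L_n-\ell(\kappa))^+\big]\longrightarrow\Pi_\kappa(h)-\ell(\kappa)\alpha .$$

The level constraint gives (ii).

(iii) Both tests have limiting size $\alpha$. Thus $\Phi(h-z_{1-\alpha})-\Pi_{\kappa_\alpha}(h)$ equals

$$\int\big[\mathbf 1\{z>z_{1-\alpha}\}-q(z)\mathbf 1\{z>\kappa_\alpha\}\big]\big[\ell(z)-\ell(z_{1-\alpha})\big]\phi(z)\,dz .$$

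The integrand is nonnegative. If the integral vanishes, then $q=1$ on $(z_{1-\alpha},\infty)$. Conversely, that condition forces $\kappa_\alpha=z_{1-\alpha}$ and makes the integral zero. By Lemma A.4, the condition is $(1+\tau)z_{1-\alpha}\ge c$.

(iv) The sign rule satisfies $|T_i|=\big||T_{i-1}|+X_i\big|$. Compare it with Lindley's recursion $D_i=(D_{i-1}+X_i)^+$, $D_0=0$, whose solution is $D_i=\max_{k\le i}(S_i-S_k)$. Induction gives

$$D_i\le|T_i|\le D_i+\delta .$$

The lower bound uses $|y|\ge y^+$. For the upper bound, either $|T_i|=|T_{i-1}|+X_i$ or $|T_i|\le\delta$.

By (14), the conditional limit of $|T_n|$ is $M^w=\max_t\{(1-t)w-\beta(t)\}$. The reflection principle gives

$$\mathbb P(M^w>y)=e^{-2y(y-w)},\qquad y\ge\max(w,0).$$

Define $r$ in the same way as $q$, with $M^w$ in place of $\Lambda^w$. As before, $r$ is continuous and the sign rule has conditional rejection probability $r(Z_n)+o_P(1)$. Equation (17) implies $r\le q$.

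The displayed law shows that $r>0$ everywhere and $r(z)<1$ for $z\le0$. In contrast, $q(z)=1$ for all sufficiently negative $z$. Hence $0<\int r\phi<\int q\phi$, and some finite $\kappa$ satisfies $\Pi_\kappa(0)=\int r\phi$. For this gate,

$$\Pi_\kappa(h)-\int r(z)\phi(z-h)\,dz=\int\big[q(z)\mathbf 1\{z>\kappa\}-r(z)\big]\big[\ell(z)-\ell(\kappa)\big]\phi(z)\,dz .$$

The first bracket is strictly negative for $z<\kappa$ and nonnegative for $z>\kappa$. The integral is therefore strictly positive for $h>0$ and strictly negative for $h<0$.

Finally, take $B=1$, $\tau=0$ and $h=0$. Then $M^Z$ is distributed as the maximum of standard Brownian motion on $[0,1]$. Thus $\int r\phi=2\Phi(-c)=\alpha$, and $\kappa=\kappa_\alpha$. ∎
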